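\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[page]{appendix}
\usepackage{hyperref}

\newcommand{\Xp}{\mbox{\boldmath $X$}}
\newcommand{\BBP}{{\mathbb P}}
\newcommand{\BBE}{{\mathbb E}}
\newcommand{\qed}{\hfill$\Box$\par\medbreak}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{A Direct Proof of the Sample Complexity Bounds\\
for Lossless Data Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short proof is given of the theorem of Viaud and Kontoyiannis
that the sample complexity of compressing a memoryless source
with marginal $P$ lies between explicit multiples of
$\log(1/\epsilon)/D_{1/2}(P\|U)$, where $U$ is uniform.
Both directions come from one sum, that of the square roots of
the block probabilities. Sorting its terms gives achievability,
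and splitting it in two gives the converse. No use is made of
hypothesis testing, total variation, fixed-length codes, or the
optimality of any code, and the constants improve slightly.
One lower bound in the theorem is stated for $\epsilon<1/8$,
whereas its original derivation requires $\epsilon\leq 1/16$.
The direct argument reaches $\epsilon\leq1/11$, and the remaining
interval is covered in an appendix, so the theorem is proved
in full.
\end{abstract}

\section{Introduction}

\subsection{Lossless compressors and sample complexity}

Let $A$ be an alphabet with $m$ letters, and let
$\Xp=\{X_n\;;\;n\geq1\}$ be a source with values in $A$.
A {\em code} of blocklength $n$ is a one-to-one map $f_n$ from
$A^n$ to the finite binary strings, the empty string included.
Write $\ell(c)$ for the length of a string $c$,
$X^n$ for $(X_1,\ldots,X_n)$, and $\log$ for $\log_2$.

Given $\epsilon\in(0,1)$, call a blocklength $n\geq 1$
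{\em feasible} if
\begin{equation}
\inf_{f_n,\,R>0}\max\left\{\BBP\big(\ell(f_n(X^n))>nR\big),\;
\frac{2^{nR}}{m^n}\right\}\leq\epsilon.
\label{eq:feasible}
\end{equation}
The first entry of the maximum is the {\em excess-rate probability}.
Viaud and Kontoyiannis~\cite{VK} define the {\em sample complexity}
$n^*(\Xp,\epsilon)$ to be the least feasible blocklength.
Allowing only prefix-free codes in~\eqref{eq:feasible} defines
$n^{\sf p}(\Xp,\epsilon)$, which is at least $n^*(\Xp,\epsilon)$.
We usually drop the arguments.

\subsection{Outline of main results}

Suppose $\Xp$ is memoryless, and its marginal probability mass
function (p.m.f.) $P$ differs from the uniform p.m.f.\ $U$. Put
$$L=\log(1/\epsilon),\qquad
D=D_{1/2}(P\|U)=-2\log\sum_{a\in A}\sqrt{P(a)/m}.$$
The main result of~\cite{VK}, Theorem~4.3 there, asserts that
for all $\epsilon\in(0,1)$,
\begin{equation}
\frac{L-3}{D}\leq n^*\leq\frac{2L}{D}+1,
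\qquad
\frac{L-3}{D}\leq n^{\sf p}\leq\frac{2L+2}{D}+1,
\label{eq:VK1}
\end{equation}
and that for $\epsilon<\min\{\frac18,\frac1m\}$,
\begin{equation}
\frac{L}{4D}\leq n^*\leq\frac{3L}{D},
\qquad
\frac{L}{4D}\leq n^{\sf p}\leq\frac{5L}{D}.
\label{eq:VK2}
\end{equation}

Theorem~\ref{thm:main} below contains all of these bounds.
It is deduced from Proposition~\ref{prop:block}, which concerns
a single block from an arbitrary source and is proved directly
from~\eqref{eq:feasible}.

In~\cite{VK}, the bounds~\eqref{eq:VK2} are presented as
consequences of~\eqref{eq:VK1}. For the lower bounds this step
needs $L-3\geq L/4$, that is, $\epsilon\leq1/16$.
Proposition~\ref{prop:block} gives them for $\epsilon\leq1/11$,
so by itself it replaces the whole of the original proof.
The values $1/11<\epsilon<1/8$ need an extra argument, which
has no counterpart in~\cite{VK}. It is given in
Appendix~\ref{app:product} and is used for nothing else.

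\subsection{History and general remarks}

The proof in~\cite{VK}, the only earlier one we know of,
is a reduction to hypothesis testing.
Prefix-free codes are compared with one-to-one codes
through~\cite[Theorem~1]{KV}. One-to-one codes are compared with
fixed-length codes, using the form of the optimal code.
The maximum of two errors is then replaced by their sum, which
Le Cam's lemma expresses through a total variation distance.
Finally, that distance is bounded on both sides by the Hellinger
affinity, as in~\cite{baryossef,canonne}. These comparisons have
their own interest, but none of them is needed here.

The tools that replace them are classical.
R\'{e}nyi entropy entered source coding with
Campbell~\cite{campbell}. Our tail estimate~\eqref{eq:tail} is
what Markov's inequality gives when applied to Ar{\i}kan's bound
on the expected number of guesses~\cite[Proposition~4]{arikan}.
In approximation theory it is often called Stechkin's lemma;
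see~\cite[Section~7.4]{DTU}. The work closest to our achievability
argument is that of Courtade and Verd\'{u}~\cite{CV} and Sason and
Verd\'{u}~\cite{SV}, who use such moment bounds to control
codeword lengths. The two codes we use are standard, and
both appear in~\cite{KV}. The converse is a crude form of the
data processing inequality for $D_{1/2}$~\cite{vEH}, for a partition
into two sets. The appendix borrows the idea, familiar from
the Friedgut--Kalai--Naor theorem~\cite{FKN,JOW}, that a sum of
comparable independent variables cannot be nearly two-valued.
Everything we need from these sources is proved below.

\section{Preliminaries}

Fix $n$, let $P_n$ be the p.m.f.\ of $X^n$, and write
$$M=m^n,\qquad S=\sum_{x\in A^n}\sqrt{P_n(x)},\qquad
B_n=\frac{S}{\sqrt{M}}.$$
Since $\sqrt{p}\geq p$ on $[0,1]$, we have $S\geq1$.
By the Cauchy--Schwarz inequality, $S<\sqrt{M}$ unless $P_n$
is uniform. For a memoryless source with $P\neq U$, the case $n=1$
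shows that $0<D\leq\log m$, and the sum $S$ factorizes, so that
\begin{equation}
B_n^2=2^{-nD}.
\label{eq:product}
\end{equation}

\section{Sample complexity of variable-length compression}

\subsection{Arbitrary sources}

\begin{proposition}[Bounds for a single block]
\label{prop:block}
For any source, any $n\geq1$ and any $\epsilon\in(0,1)$:
\begin{itemize}
\item[$(i)$] If $B_n^2\leq\epsilon^2$, then $n$ is feasible.
If $2B_n^2\leq\epsilon^2$, then it is feasible with a
prefix-free code.
\item[$(ii)$] If $n$ is feasible, then $B_n^2\leq6\epsilon$.
\end{itemize}
\end{proposition}

\noindent
{\sc Proof.}
$(i)$: Number the strings of $A^n$ so that their probabilities
satisfy $p_1\geq\cdots\geq p_M$. Then $i\sqrt{p_i}\leq S$
for each $i$, and so, for every real $u>0$,
\begin{equation}
\sum_{i>u}p_i\leq\frac{S}{u}\sum_{i>u}\sqrt{p_i}\leq\frac{S^2}{u}.
\label{eq:tail}
\end{equation}
Let $t=\epsilon M$ and define $R$ by $2^{nR}=t$. The two
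hypotheses read $S^2/t\leq\epsilon$ and $2S^2/t\leq\epsilon$.
Since $S\geq 1$, either one gives $t>1$, so $R>0$.

Encode string $i$ by the binary expansion of $i$ with its leading
1 deleted. The length $\lfloor\log i\rfloor$ exceeds $nR$ only if
$i>t$. By~\eqref{eq:tail}, this has probability at most $S^2/t$.

For a prefix-free code, let $j=\lfloor\log t\rfloor$. Encode each
$1\leq i<2^j$ by its $j$-bit expansion, and every other $i$ by
$j$ zeros followed by a fixed-length index. The length exceeds
$nR$ only if $i\geq2^j>t/2$. By~\eqref{eq:tail}, this has
probability at most $2S^2/t$.

$(ii)$: Any code assigns length at most $nR$ to fewer than
$2\cdot2^{nR}$ strings. Since $A^n$ has only finitely many subsets,
\eqref{eq:feasible} therefore yields a set $C\subset A^n$ with
\begin{equation}
|C|\leq2\epsilon M\quad\mbox{and}\quad P_n(C^c)\leq\epsilon,
\label{eq:set}
\end{equation}
whether or not the infimum is attained.
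By the Cauchy--Schwarz inequality,
\begin{equation}
\sum_{x\in C}\sqrt{P_n(x)}\leq\sqrt{2\epsilon M}
\quad\mbox{and}\quad
\sum_{x\notin C}\sqrt{P_n(x)}\leq\sqrt{\epsilon M}.
\label{eq:split}
\end{equation}
Adding these gives $B_n^2\leq(1+\sqrt2)^2\epsilon\leq6\epsilon$.
\qed

\subsection{Memoryless sources}

\begin{theorem}[Sample complexity of memoryless sources]
\label{thm:main}
Let $\Xp$ be memoryless with marginal $P\neq U$.
For every $\epsilon\in(0,1)$,
\begin{equation}
\frac{L-\log6}{D}\leq n^*\leq\left\lceil\frac{2L}{D}\right\rceil,
\qquad
n^*\leq n^{\sf p}\leq\left\lceil\frac{2L+1}{D}\right\rceil.
\label{eq:main1}
\end{equation}
If $\epsilon<\min\{\frac18,\frac1m\}$, then also
\begin{equation}
\frac{L}{4D}\leq n^*\leq\frac{3L}{D},
\qquad
n^*\leq n^{\sf p}\leq\frac{4L}{D}.
\label{eq:main2}
\end{equation}
\end{theorem}

As $\log 6<3$, these bounds imply~\eqref{eq:VK1}
and~\eqref{eq:VK2}. The next proposition, proved in
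Appendix~\ref{app:product}, is used only for the lower bound
in~\eqref{eq:main2}, and only when $\epsilon>1/11$.

\begin{proposition}[Converse for $\epsilon$ close to $1/8$]
\label{prop:product}
Suppose $\Xp$ is memoryless, $n\geq2$ and
$\frac1{11}<\epsilon<\frac18$. If $n$ is feasible,
then $B_n^2\leq\epsilon^{1/4}$.
\end{proposition}

\noindent
{\bf Remarks.}
\begin{enumerate}
\item {\em Fixed-length codes.}
Their sample complexity is the least $n$ for which some codebook
$C$ has $|C|\leq\epsilon M$ and $P_n(C^c)\leq\epsilon$.
By~\eqref{eq:tail}, the codebook $\{i:i\leq\epsilon M\}$ works
when $B_n\leq\epsilon$. Conversely, splitting $S$ as
in~\eqref{eq:split} gives $B_n^2\leq4\epsilon$.
So this sample complexity lies between $(L-2)/D$ and
$\lceil2L/D\rceil$, which recovers~\cite[Theorem~3.2]{VK}.

\item {\em The need for an extra argument near $1/8$.}
Take $m=2^{j+3}+1$ and $\epsilon=2^j/m<1/8$, with $j\geq 1$.
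Let $P$ spread mass $1-\epsilon$ evenly over $2^{j+1}-1$ letters,
and mass $\epsilon$ evenly over the others. The rate $R=j$ shows
that $n^*=1$. But as $j\to\infty$,
$$B_1\to\frac{\sqrt7+\sqrt3}{\sqrt{32}}
\quad\mbox{and hence}\quad
\frac{L}{4D}\to1.014\ldots>1.$$
Thus the lower bound in~\eqref{eq:VK2} is false without the
condition $\epsilon<1/m$, and it cannot follow from any inequality
between $B_n$ and $\epsilon$ that holds for all sources and all
feasible $n$. The condition $\epsilon<1/m$ rules out $n=1$,
and this allows independence to be used.
\end{enumerate}

\noindent
{\sc Proof of Theorem~\ref{thm:main}.}
Substituting~\eqref{eq:product} into Proposition~\ref{prop:block}
gives~\eqref{eq:main1}.

Now let $\epsilon<\min\{\frac18,\frac1m\}$. Then $L>1$ and
$L>\log m\geq D$, so the upper bounds in~\eqref{eq:main2} follow
from those in~\eqref{eq:main1}. By~\eqref{eq:product}, the lower
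bound says that $B_{n^*}^2\leq\epsilon^{1/4}$.
For $\epsilon\leq1/11$ we have
$B_{n^*}^2\leq6\epsilon\leq\epsilon^{1/4}$, because $6^4<11^3$.
For $\epsilon>1/11$, note that $n=1$ is not feasible, since
$2^R/m>1/m>\epsilon$ for all $R>0$, and apply
Proposition~\ref{prop:product}.
\qed

\section{Conclusions}

For every source, the condition $B_n\leq\epsilon$ is sufficient for
a blocklength to be feasible, and $B_n\leq\sqrt{6\epsilon}$ is
necessary. Each fact takes one inequality about the sum $S$, and
for memoryless sources the sample complexity bounds follow because
$S$ factorizes. For sources with memory, such as the Markov chains
of~\cite[Section~5]{VK}, Proposition~\ref{prop:block} applies
unchanged, and what remains is to estimate $S$.

\begin{appendices}

\section{Proof of Proposition~\ref{prop:product}}
\label{app:product}

Suppose that $B_n>\epsilon^{1/8}$. We show that the log-likelihood
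is then nearly two-valued, and that this is impossible for a sum
of $n\geq2$ independent and identically distributed (i.i.d.) terms.

Take $C$ as in~\eqref{eq:set}. All expectations below are under
the product p.m.f.\ $Q(x)=\sqrt{P_n(x)}/S$. Let $y(x)=2$ on $C$
and $y(x)=2/5$ on $C^c$, and on the support of $Q$ define
$$Z(x)=\ln\sqrt{MP_n(x)},\qquad\Delta=Z-\ln y.$$
Since $B_nQe^{Z}=P_n$ and $B_nQe^{-Z}=1/M$ on that support,
$$B_n\,\BBE\cosh\Delta
\leq\sum_{x\in A^n}\left[\frac{P_n(x)}{2y(x)}+\frac{y(x)}{2M}\right]
=\frac{9}{20}+P_n(C^c)+\frac{4|C|}{5M}
\leq\frac{9+52\epsilon}{20}.$$
The function $(9+52\epsilon)\epsilon^{-1/8}$ increases for
$\epsilon>9/364$. Evaluating it at $1/8$ gives
\begin{equation}
\BBE\left[\frac{\Delta^2}{2}+\frac{\Delta^4}{24}\right]
\leq\BBE\cosh\Delta-1
\leq\frac{31}{40}\,2^{3/8}-1<0.0051.
\label{eq:close}
\end{equation}
We deduce two incompatible bounds on the standard
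deviation $\sigma$ of $Z$.

First, by~\eqref{eq:split}, both $Q(C)$ and $Q(C^c)$ are at most
$\sqrt{2\epsilon}/B_n<\sqrt2\,\epsilon^{3/8}<2^{-5/8}<2/3$.
So $\ln y$ has standard deviation
$\sqrt{Q(C)Q(C^c)}\,\ln5\geq\frac{\sqrt2}{3}\ln5>0.75$.
Also $(\BBE\Delta^2)^{1/2}<0.11$ by~\eqref{eq:close}.
As $Z=\ln y+\Delta$, the triangle inequality gives $\sigma>0.64$.

Second, write $Z=\BBE Z+\xi_1+\cdots+\xi_n$, where the $\xi_i$
are i.i.d.\ with mean zero and variance $\sigma^2/n$, and put
$$G=(Z-\ln2)\big(Z-\ln\tfrac25\big),\qquad
T=2\sum_{i<k}\xi_i\xi_k.$$
The difference $G-T$ is a sum of terms that each depend on at most
one $\xi_i$, so it is orthogonal to $T$. Since $n\geq2$,
$$\BBE G^2\geq\BBE T^2=2\Big(1-\frac1n\Big)\sigma^4\geq\sigma^4.$$
On the other hand, $G=\Delta^2\pm\Delta\ln5$, with the plus sign on
$C$ and the minus sign on $C^c$. By the Cauchy--Schwarz inequality,
$$G^2\leq\big(2(\ln5)^2+24\big)
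\left[\frac{\Delta^2}{2}+\frac{\Delta^4}{24}\right]
\leq30\left[\frac{\Delta^2}{2}+\frac{\Delta^4}{24}\right].$$
With~\eqref{eq:close}, this gives $\sigma^4<0.153$, so
$\sigma<0.63$, a contradiction.
\qed

\end{appendices}

\end{document}
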